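# A Sampling Method of Solving Inconsistent Stochastic Convex Feasibility Problems, with Optimal Rates in $\mathbb{R}^d$ and $\mathcal{L}^p$

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a measurable family of closed convex sets has no almost common point, one may look for a point which misses as few of the sets as possible. We give a randomized algorithm which examines $2n$ independently sampled sets in $\mathbb{R}^d$ and returns, with probability at least $1-\delta$, a point missing a subfamily of measure at most

$$\alpha+C\left(\sqrt{\frac{\alpha\,(d+\ln(1/\delta))}{n}}+\frac{d+\ln(1/\delta)}{n}\right).$$

Here $\alpha$ is the infimum of that measure over all points and $C$ is an absolute constant. The same bound holds in a reflexive separable Banach space carrying an everywhere finite Bregman function, provided that violations up to a given positive tolerance are ignored, $\alpha$ is computed over a Bregman ball, and $d$ is replaced by a number determined by the modulus of convexity. For $\alpha\le 1/4$ the bounds are optimal up to constant factors in $\mathbb{R}^d$, $\ell^p$ and $\mathcal{L}^p$, $1<p<\infty$. They follow from a general theorem which turns a leave-one-out estimate for consistent systems into an estimate for inconsistent systems with no logarithmic loss. As an application, we determine the order of the sample size needed for convex chance-constrained programs on compact convex sets in $\mathbb{R}^d$ at risk levels up to $1/4$. Optimality refers to the number of samples: the algorithm includes a combinatorial step in which constraints are discarded.

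**Keywords:** Stochastic convex feasibility problem, Bregman projection, Modulus of convexity, Chance constraint, Sampling and discarding, Leave-one-out estimate.

## 1 Introduction

**1.1** Let $(\Omega,\mathcal{A},\mu)$ be a complete probability space, $B$ a reflexive separable Banach space, and $Q:\Omega\to B$ a measurable point-to-set mapping with nonempty closed convex values. The *stochastic convex feasibility problem* (*SCFP*) of Butnariu and Flåm [9] asks for a point lying in almost all the sets $Q_\omega$. We consider a form of it which remains meaningful when there is no such point. For a tolerance $\tau\ge0$, put

$$V_\tau(x):=\mu(\{\omega\in\Omega:\operatorname{dist}(x,Q_\omega)>\tau\}). \tag{1}$$

Thus $V_0(x)$ is the measure of the constraints which $x$ violates. The problem is the following: *Given a nonempty closed convex set $W\subseteq B$ and finitely many sets $Q_\omega$, drawn independently according to the unknown measure $\mu$, find a point $x$ for which $V_\tau(x)$ exceeds*

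$$\alpha:=\inf\{V_0(z):z\in W\} \tag{2}$$

*by as little as possible.*

**1.2** Butnariu, Iusem and Burachik [10] asked whether Bregman projections can solve SCFPs outside Hilbert spaces, and answered with two algorithms. The stated purpose of their Algorithm A is to make $V_0$ small, but its analysis requires consistency. Their Algorithm B tolerates inconsistency, but it minimizes an averaged distance, which is a different goal. For example, let $Q_\omega=\{0\}\subset\mathbb{R}$ with probability $0.99$ and $Q_\omega=\{100\}$ otherwise. The minimizer of the averaged squared distance then violates every constraint. Both algorithms integrate with respect to $\mu$ at each step. Randomized Bregman projection methods were studied later in [22] and [28].

In $\mathbb{R}^d$, the function $V_0$ is the subject of the scenario approach to chance constraints. For consistent problems, a suitable common point of $n$ sampled sets has $V_0$ of order at most $d/n$ (see [12], [13]). When $k$ of the sampled sets are discarded, the theorems of Campi and Garatti [14] and Calafiore [11] bound $V_0-k/n$ by a quantity of order $\sqrt{kd\ln(k/d)}/n$, for $k$ large compared with $d\ge2$. Romao, Papachristodoulou and Margellos [25] eliminate the logarithm for one particular way of discarding, which need not remove the best constraints. Uniform laws of large numbers, as used in [23], require further assumptions, since any number of convex polygons inscribed in a circle can realize all patterns of membership. This leads to the question: *How many sets of an inconsistent SCFP must be examined in order to come within a given margin of $\alpha$, and can Bregman projections attain this number in non-Hilbertian spaces?*

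**1.3** We answer this question up to constant factors in $\mathbb{R}^d$, $\ell^p$ and $\mathcal{L}^p$, for $\alpha\le1/4$. Throughout, $C$ denotes absolute constants, $\delta\in(0,1)$, $L:=\ln(1/\delta)$ and

$$\rho_n(\alpha,d):=\sqrt{\frac{\alpha(d+L)}{n}}+\frac{d+L}{n}. \tag{3}$$

Our method, called Algorithm C, discards sampled constraints until the others are consistent. It then computes projections onto the intersections of random subfamilies of the retained sets, and uses a second sample to select one of them. When as few constraints as possible are discarded, a self-tuning form of the method returns, with probability at least $1-9\delta$, a point $\hat x$ such that

$$V_\tau(\hat x)\le\alpha+C\rho_n(\alpha,d)$$

(Corollary 4.4). In $\mathbb{R}^d$ this holds with $\tau=0$. In a Banach space with an everywhere finite Bregman function it holds when $W$ is a Bregman ball of radius $r$, $\tau=2\gamma>0$ and $d=\max\{1,r/\nu(\gamma)\}$, where $\nu$ is the modulus of convexity (5). The method does not need to know $\alpha$. Section 5 gives the matching lower bounds and shows that a positive tolerance is unavoidable in infinite dimension.

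The main results, Theorems 4.2 and 4.3, are more general. They apply to any rule for solving consistent finite systems which makes at most $d$ mistakes when the constraints are left out one at a time. Moreover, Theorem 4.2 allows the discarded constraints, up to half of the sample, to be chosen in any way.

**1.4** In learning theory, the passage from consistent to inconsistent data is known as the reduction of agnostic to realizable learning. The general reductions in [16] and [20] lose logarithmic or larger factors. The device of passing to a largest consistent subsample is used in [16]. For binary classes of finite VC dimension, the rate (3) was obtained for most values of $\alpha$ in [18] and, to our knowledge, for all $\alpha$ in the preprint [24]. No novelty is claimed for that case. Those methods return classifiers outside the given class, whereas an SCFP must be answered by a point of $B$ and has, in general, infinite VC dimension.

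Our proof combines a change of measure with chaining, as in [4] and [6], and the final selection uses exponential weights (see [15]). The new ingredient is the alternative behind Proposition 3.3. Either small subsystems of the retained constraints already yield good points, or they carry so little information about the rest of the sample that larger subsystems must yield good points.

**1.5** Section 2 establishes the leave-one-out estimates for projections. Section 3 studies random subsystems of the retained constraints. Section 4 defines and analyzes Algorithm C, and Section 5 proves the lower bounds. Section 6 gives applications and discusses the limitations of the results.

## 2 Bregman projections onto finite intersections

**2.1** Let $f:B\to\mathbb{R}$ be a Bregman function in the sense of [10, Section 3.1], with domain $B$. We use the following properties. The function $f$ is continuous, strictly convex and Gâteaux differentiable. The function

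$$D_f(y,x)=f(y)-f(x)-f'(x,y-x)$$

has bounded level sets in $y$. If $\{x^k\}$ is bounded and $D_f(y^k,x^k)\to0$, then $\|y^k-x^k\|\to0$.

For a nonempty closed convex set $K$, the Bregman projection $\Pi_K^f(x)$ is the unique minimizer of $D_f(\cdot,x)$ over $K$ (see [10, Lemma 2.2]). By [1, Corollary 2.6],

$$D_f(y,\Pi^f_K(x))+D_f(\Pi^f_K(x),x)\le D_f(y,x),\qquad y\in K. \tag{4}$$

Fix $x^0\in B$ and $r>0$. The *Bregman ball* $W_r:=\{z:D_f(z,x^0)\le r\}$ is closed, convex and bounded. For $\gamma>0$, let

$$\nu(\gamma):=\inf\{D_f(y,x):x\in W_r,\ \|y-x\|=\gamma\}. \tag{5}$$

This is the infimum over $W_r$ of the local moduli of convexity studied in [10]. The last property of $f$ listed above gives $\nu(\gamma)>0$.

**2.2** Only one feature of projections is needed in Sections 3 and 4, and we state it abstractly. Let $\mathcal{X}$ be a set and $\ell:\mathcal{X}\times\Omega\to\{0,1\}$ a function. We read $\ell(x,\omega)=1$ as "$x$ violates the constraint $\omega$" and put

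$$V(x):=\int_\Omega\ell(x,\omega)\,d\mu(\omega).$$

Suppose that certain finite tuples of elements of $\Omega$ are called *admissible*, and that $R$ assigns a point of $\mathcal{X}$ to every finite tuple. Given a real number $d\ge1$, we call $R$ a *rule of order $d$* if the following conditions hold.

$(R1)$ *The admissible tuples of each length form a measurable set. The empty tuple is admissible, and permuting or deleting entries preserves admissibility.*

$(R2)$ *The value of $R$ does not depend on the order of the entries, and the function $(\omega_1,\dots,\omega_s,\omega)\to\ell(R(\omega_1,\dots,\omega_s),\omega)$ is measurable for each $s\ge0$.*

$(R3)$ *For every admissible tuple $(\omega_1,\dots,\omega_s)$,*

$$\sum_{i=1}^s\ell\big(R((\omega_j)_{j\ne i}),\omega_i\big)\le d.$$

Measurability refers to the completed product measures.

In the next two paragraphs $\mathcal{X}=B$, a tuple is admissible when $W\cap Q_{\omega_1}\cap\dots\cap Q_{\omega_s}\ne\emptyset$, and $\ell(x,\omega)=1$ means $\operatorname{dist}(x,Q_\omega)>\tau$. Thus $V=V_\tau$. On tuples which are not admissible, $R$ is given the value $R(\emptyset)$. The measurability requirements follow from the theorems on intersections and marginal maps in [5, Section 8.2], so only $(R3)$ needs proof.

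**2.3** Let $B=\mathbb{R}^d$ and $\tau=0$, and let $c:\mathbb{R}^d\to\mathbb{R}$ be convex. Assume that $W$ is compact or that $c\equiv0$. For an admissible tuple, let $R(\omega_1,\dots,\omega_s)$ be the point of least Euclidean norm among the minimizers of $c$ over $W\cap\bigcap_iQ_{\omega_i}$. For $W=W_r$ and $c=D_f(\cdot,x^0)$, this is the Bregman projection of $x^0$ onto $\bigcap_iQ_{\omega_i}$. The following fact is known (cf. [12]).

**Lemma.** *The rule $R$ has order $d$.*

**Proof.** Let $p$ be the value of $R$ at an admissible tuple, and $p_i$ its value after the $i$-th entry is deleted. The set

$$K=\{x:c(x)<c(p)\}\cup\{x:c(x)\le c(p),\ |x|<|p|\}$$

is convex and does not meet $W\cap\bigcap_jQ_{\omega_j}$. If $p_i\notin Q_{\omega_i}$, then $p_i\ne p$, and hence $p_i\in K$.

Suppose that this happens for $i=1,\dots,d+1$. By Radon's theorem there are a nonempty set $I\subseteq\{1,\dots,d+1\}$ and a point

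$$y\in\operatorname{conv}\{p_i:i\in I\}\cap\operatorname{conv}\big(\{p\}\cup\{p_i:i\le d+1,\ i\notin I\}\big).$$

The first hull lies in $K\cap W$ and in every $Q_{\omega_j}$ with $j\notin I$. The second lies in every $Q_{\omega_j}$ with $j\in I$. Thus $y\in K\cap W\cap\bigcap_jQ_{\omega_j}$, a contradiction. ∎

**2.4** Now let $B$ and $f$ be as in Section 2.1, and take $W=W_r$ and $\tau=2\gamma>0$. Put $Q_\omega^\gamma:=\{x:\operatorname{dist}(x,Q_\omega)\le\gamma\}$. For an admissible tuple, let $R(\omega_1,\dots,\omega_s)$ be the Bregman projection of $x^0$ onto $\bigcap_iQ^\gamma_{\omega_i}$. This point belongs to $W_r$. The next result is a counterpart of the leave-one-out estimate for maximal margin hyperplanes (see [27]).

**Lemma.** *The rule $R$ has order $\max\{1,r/\nu(\gamma)\}$.*

**Proof.** Write $\varphi=D_f(\cdot,x^0)$. Fix an admissible tuple and a point $z\in W_r\cap\bigcap_jQ_{\omega_j}$. Define $p$ and $p_i$ as in the preceding proof. Let $I$ be the set of indices with $\operatorname{dist}(p_i,Q_{\omega_i})>2\gamma$, and let $b=|I|$.

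For $i\in I$ we have $t_i:=\|p-p_i\|>\gamma$. The convexity of $D_f(\cdot,p_i)$ and (4) give

$$\nu(\gamma)\le D_f\Big(p_i+\frac{\gamma}{t_i}(p-p_i),\,p_i\Big)\le\frac{\gamma}{t_i}D_f(p,p_i)\le\frac{\gamma}{t_i}\big(\varphi(p)-\varphi(p_i)\big).$$

Hence the point $y_i:=p+(\gamma/t_i)(p_i-p)$ satisfies $\varphi(y_i)\le\varphi(p)-\nu(\gamma)$. Its distance from $Q_{\omega_j}$ is at most $\gamma$ for $j\neq i$, and at most $2\gamma$ for $j=i$. By convexity of the distance, the point

$$w:=\frac{1}{b+1}\Big(z+\sum_{i\in I}y_i\Big)$$

belongs to every $Q^\gamma_{\omega_j}$. Therefore

$$(b+1)\varphi(p)\le(b+1)\varphi(w)\le r+b\varphi(p)-b\nu(\gamma),$$

and so $b\nu(\gamma)\le r$. ∎

## 3 Random subsystems

**3.1** Fix a rule $R$ of order $d$ and integers $n,k,m$ such that

$$0\le k\le n/2,\qquad m\in\{1,2,4,8,\dots\},\qquad m\le n/8. \tag{6}$$

Put

$$\theta:=\frac kn,\qquad\varepsilon:=\frac{d+L}{m}+\frac{\theta m}{n}. \tag{7}$$

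A *sample* is a tuple $(\omega_1,\dots,\omega_n)$ with law $\mu^n$. A *discarding procedure* is any measurable map assigning to the sample a set $F\subseteq\{1,\dots,n\}$ of retained indices such that $(\omega_i)_{i\in F}$ is admissible. When $|F|\ge m$, a *trial point* is generated as follows. Choose $s$ uniformly in $\{0,\dots,m-1\}$, choose an $s$-element set $S\subseteq F$ uniformly, and compute $R((\omega_i)_{i\in S})$.

Consider an event $E$, determined by the sample, which has probability at least $\delta$ and on which $|F|\ge n-k$. Condition the sample on $E$. Rearrange it as $Y=(Y_1,\dots,Y_n)$, with the retained entries first, in uniformly random order, and the discarded entries after them. Then $(Y_1,\dots,Y_{n-k})$ is admissible and exchangeable.

We also need a test constraint $U$. Let $\chi$ be an independent variable equal to $1$ with probability $\theta$ and to $0$ otherwise. If $\chi=0$, put $U=Y_m$. If $\chi=1$, choose $U$ uniformly among the last $k$ entries of $Y$.

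Let $\mathbf{E}$ denote expectation in this conditioned experiment. For $0\le s<m$, put

$$x_s:=R(Y_1,\dots,Y_s),\qquad e_s:=\mathbf{E}V(x_s),\qquad a_s:=\mathbf{E}\ell(x_s,Y_{s+1}),\qquad q_s:=\frac{k}{n-s}.$$

Exchangeability and $(R3)$, applied to $(Y_1,\dots,Y_{s+1})$, give

$$\mathbf{E}\ell(x_s,Y_m)=a_s\le\frac{d}{s+1}. \tag{8}$$

From (6) and (7) we obtain

$$q_s\le\frac47,\qquad0\le q_s-\theta=\frac{\theta s}{n-s}\le\frac87\cdot\frac{\varepsilon s}{m}. \tag{9}$$

**3.2** Since $F$ depends on the whole sample, $U$ need not be independent of $Y_1,\dots,Y_s$ and need not have law $\mu$. The next result measures the discrepancy. Its essential feature is that the number $I_s$ *decreases* when the errors $e_i$ increase.

**Lemma.** *Let $s<m$, $u_0,\dots,u_{s-1}\in(0,1]$ and $\eta\in(0,1/2]$. Let $g:\Omega^s\times\Omega\to[-1,1]$ be measurable, and write $g(\omega)$ for $g(Y_1,\dots,Y_s,\omega)$. Then*

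$$\mathbf{E}\Big[\int g\,d\mu-g(U)\Big]\le\eta\,\mathbf{E}\big[g(U)^2\big]+\frac{3\varepsilon s}{m}+\frac{I_s}{\eta(n-s)}, \tag{10}$$

*where*

$$I_s:=L+\sum_{i=0}^{s-1}\Big[\ln\frac{1-(1-u_i)e_i}{1-q_i}+a_i\ln\frac1{u_i}\Big].$$

**Proof.** Let $\phi:\Omega^n\to[0,\infty)$ be measurable and symmetric in its last $n-s$ variables. Given the sample, the expectation of $\phi(Y)$ is an average over the ordered $s$-tuples of distinct indices in $F$. On $E$ there are at least $\prod_{i<s}(n-k-i)$ of them. Extend the sum to all $\prod_{i<s}(n-i)$ ordered $s$-tuples of distinct indices in $\{1,\dots,n\}$. Without the conditioning, each term has expectation $\int\phi\,d\mu^n$. Since $E$ has probability at least $\delta$, it follows that

$$\mathbf{E}\phi(Y)\le\frac1\delta\prod_{i<s}\frac1{1-q_i}\int\phi\,d\mu^n. \tag{11}$$

We apply this to

$$\phi(y)=\prod_{i=0}^{s-1}\frac{u_i^{\ell(x_i,y_{i+1})}}{1-(1-u_i)V(x_i)}\cdot\prod_{j=s+1}^n\exp\Big(\eta\int g\,d\mu-\eta g(y_j)-\eta^2g(y_j)^2\Big),$$

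where $x_i$ and $g$ are formed from the initial entries of $y$.

Since $e^{t-t^2}\le1+t$ for $t\ge-1/2$, we have

$$\int e^{-\eta g-\eta^2g^2}d\mu\le1-\eta\int g\,d\mu\le\exp\Big(-\eta\int g\,d\mu\Big).$$

Thus each factor of the second product has integral at most $1$ in $y_j$. The $i$-th factor of the first product has integral $1$ in $y_{i+1}$. Integrating in the order $y_n,\dots,y_1$ gives $\int\phi\,d\mu^n\le1$.

By Jensen's inequality and (11),

$$\mathbf{E}\ln\phi(Y)\le L-\sum_{i<s}\ln(1-q_i).$$

Jensen's inequality also gives $\mathbf{E}\ln(1-(1-u_i)V(x_i))\le\ln(1-(1-u_i)e_i)$. Consequently, with $G:=g+\eta g^2$,

$$\mathbf{E}\int g\,d\mu-\frac1{n-s}\sum_{j>s}\mathbf{E}G(Y_j)\le\frac{I_s}{\eta(n-s)}. \tag{12}$$

For $s<j\le n-k$, exchangeability yields $\mathbf{E}G(Y_j)=\mathbf{E}G(Y_m)$. Therefore the average in (12) and $\mathbf{E}G(U)$ are mixtures of the same two numbers, with weights $(1-q_s,q_s)$ and $(1-\theta,\theta)$, respectively. If $k=0$, the two mixtures coincide. Since $-1\le G\le3/2$, they differ by at most $\frac52(q_s-\theta)\le3\varepsilon s/m$. This proves (10). ∎

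**3.3** Put $T:=\theta+45000\,\varepsilon$. For a sample with $|F|\ge n-k$, let $\Phi$ be the expectation of $(T-V(x))_+$ over the choice of a trial point $x$, with the sample held fixed. Here $t_+=\max\{t,0\}$.

**Proposition.** *For every discarding procedure, the event*

$$E=\{|F|\ge n-k\ \text{ and }\ \Phi\le\varepsilon\}$$

*has probability less than $\delta$.*

**Proof.** Suppose the contrary, and use the notation of Section 3.1 for this event. Since $\Phi\ge T-1$, we have $\varepsilon<1$. Given the sample, $x_s$ is distributed as a trial point formed from $s$ constraints. Hence, by Jensen's inequality,

$$\sum_{s=0}^{m-1}(T-e_s)_+\le m\,\mathbf{E}\Phi\le m\varepsilon. \tag{13}$$

We derive a contradiction in three stages.

(I) *Choice of the sizes.* Let $J\ge0$ be the least integer with $2^J\varepsilon\ge\theta$. If $J\ge1$, then $2^J\varepsilon<2\theta\le1$. As $\varepsilon\ge\theta m/n$ and $\varepsilon\ge1/m$, this implies

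$$2^J\le 2n/m,\qquad2^J<m. \tag{14}$$

Both inequalities also hold when $J=0$. Thus $h:=2^{-J-1}m$ is a positive integer, and $\theta h\le m\varepsilon/2$. For $0\le j\le J$, put

$$\varepsilon_j:=\frac{m\varepsilon}{2^jh}=2^{J-j+1}\varepsilon.$$

The interval $[2^jh,2^{j+1}h)$ contains $2^jh$ integers, all smaller than $m$. By (13) and (8), one of them, say $s_j$, satisfies

$$e_{s_j}\ge T-\varepsilon_j,\qquad a_{s_j}\le\varepsilon_j. \tag{15}$$

(II) *Estimate of $I_s$.* Take $u_i=\min\{1,h/(i+1)\}$. From $\ln t\le t-1$ and (9),

$$\ln\frac{1-(1-u_i)e_i}{1-q_i}\le\frac{q_i-(1-u_i)e_i}{1-q_i}\le\frac73\big[(q_i-\theta)+(\theta-e_i)_++\theta u_i\big].$$

Sum over $i<s_j$. By (9) and (13), the first two terms in the bracket contribute at most $\frac87m\varepsilon$ and $m\varepsilon$. Since $\sum_{h<t\le2^{j+1}h}1/t\le(j+1)\ln2$, we also have

$$\theta\sum_{i<s_j}u_i\le\theta h(j+2)\le(j+1)m\varepsilon,\qquad\sum_{i<s_j}a_i\ln\frac1{u_i}\le d\,(j+1)^2.$$

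Together with $d+L\le m\varepsilon$, these estimates give

$$I_{s_j}\le9(j+1)^2m\varepsilon. \tag{16}$$

(III) *Chaining.* Put $\ell_j:=\ell(x_{s_j},\cdot)$ for $0\le j\le J$, and $\ell_{-1}:=0$. Define

$$b_j:=\mathbf{E}\Big[\int\ell_j\,d\mu-\ell_j(U)\Big],\qquad\Delta_j:=\mathbf{E}|\ell_j(U)-\chi|,\qquad b:=\max_{-1\le j\le J}b_j.$$

Then $b\ge b_{-1}=0$ and $\Delta_{-1}=\theta\le\varepsilon_0$.

For $t,\chi\in\{0,1\}$ we have $|t-\chi|=2t(1-\chi)-t+\chi$. Using (8) and (15), we obtain for $j\ge0$

$$0\le\Delta_j=2(1-\theta)a_{s_j}-(e_{s_j}-b_j)+\theta\le3\varepsilon_j+b-(T-\theta). \tag{17}$$

The function $g=\ell_j-\ell_{j-1}$ is determined by $Y_1,\dots,Y_{s_j}$. By (17) and the bound on $\Delta_{-1}$,

$$\mathbf{E}\big[g(U)^2\big]\le\Delta_j+\Delta_{j-1}\le9\varepsilon_j+2b.$$

Apply Lemma 3.2 to $g$, with $s=s_j$ and $\eta=\eta_j:=2^{j/2-J}/16$. In view of (14), (16) and $n-s_j\ge7n/8$, this yields

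$$b_j-b_{j-1}\le2\eta_jb+\varepsilon\Big[\frac98\,2^{-j/2}+3\cdot2^{j-J}+330\,(j+1)^2\,2^{-j/2}\Big].$$

We have

$$\sum_{j=0}^J\eta_j<\frac14,\qquad\sum_{j\ge0}2^{-j/2}<3.5,\qquad\sum_{j=0}^J2^{j-J}<2,\qquad\sum_{j\ge0}(j+1)^22^{-j/2}<68.$$

Summing up to an index at which the maximum $b$ is attained, we get $b\le b/2+22450\,\varepsilon$, that is, $b\le44900\,\varepsilon$. Finally, (17) with $j=J$ gives

$$45000\,\varepsilon=T-\theta\le6\varepsilon+b\le44906\,\varepsilon,$$

a contradiction. ∎

## 4 The Algorithm C

**4.1** Proposition 3.3 shows that good trial points occur often enough. It remains to select one. Let a rule of order $d$, a discarding procedure, and integers $n,m$ as in (6) be given.

**Algorithm C.**

1. *Draw a sample of size $n$ and determine the retained set $F$. If $|F|<m$, return $R(\emptyset)$.*
2. *Generate $n$ independent trial points $x^1,\dots,x^n$.*
3. *Draw a new independent sample $\omega'_1,\dots,\omega'_n$ and compute $v_j=\sum_i\ell(x^j,\omega'_i)$.*
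4. *Return $\hat x=x^j$, where $j$ is chosen with probability proportional to $\exp(-mv_j/n)$.*

The probabilities below include the internal randomization of the algorithm.

**4.2** The first main result places no restriction on how the discarded constraints are chosen.

**Theorem.** *Let $R$ be a rule of order $d$, and let the fixed integers $n,k,m$ satisfy* (6). *For every $\delta\in(0,1)$ and every discarding procedure, the probability that $|F|\ge n-k$ and*

$$V(\hat x)>\frac kn+52000\Big(\frac{d+\ln(1/\delta)}{m}+\frac{km}{n^2}\Big)$$

*is at most $4\delta$.*

**Proof.** We use the notation of Section 3, and may assume that $T<1$. By Proposition 3.3, it suffices to fix a first sample with $|F|\ge n-k$ and $\Phi>\varepsilon$, and to bound the conditional probability of failure by $3\delta$.

Write $V_j=V(x^j)$. The variables $(T-V_j)_+$ are independent, take values in $[0,1]$ and have mean $\Phi$. By Chernoff's inequality,

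$$\frac1n\sum_j(T-V_j)_+\ge\frac\varepsilon2, \tag{18}$$

except with probability at most $e^{-n\varepsilon/8}\le e^{-m\varepsilon}\le\delta$. Fix trial points satisfying (18), and put

$$\lambda=\frac mn,\qquad\beta=n(e^\lambda-1),\qquad Z_0=\frac1n\sum_je^{-\beta V_j},\qquad Z=\frac1n\sum_je^{-\lambda v_j}.$$

Since $e^t\ge2t_+$ and $\beta\varepsilon\ge m\varepsilon\ge1$, (18) gives $Z_0\ge e^{-\beta T}$.

Let $\mathbb{E}$ denote expectation over Steps 3 and 4. Each $v_j$ is binomial with parameters $n$ and $V_j$, so

$$\mathbb{E}e^{\lambda v_j}\le e^{\beta V_j},\qquad\mathbb{E}e^{-\lambda v_j}\le\exp(-e^{-\lambda}\beta V_j). \tag{19}$$

The weights $w_j=e^{-\beta V_j}/(nZ_0)$ sum to $1$, and $Z/Z_0=\sum_jw_je^{\beta V_j-\lambda v_j}$. The convexity of $t\to1/t$ and (19) give

$$\mathbb{E}[Z_0/Z]\le\sum_jw_j\,\mathbb{E}e^{\lambda v_j-\beta V_j}\le1.$$

By Step 4 and (19),

$$\mathbb{E}\big[Z\exp(e^{-\lambda}\beta V(\hat x))\big]=\frac1n\sum_j\exp(e^{-\lambda}\beta V_j)\,\mathbb{E}e^{-\lambda v_j}\le1.$$

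Two applications of Markov's inequality show that, except with probability at most $2\delta$,

$$\exp(e^{-\lambda}\beta V(\hat x))\le\frac1{\delta Z}\le\frac1{\delta^2Z_0}\le e^{\beta T+2L}.$$

In that case $V(\hat x)\le e^\lambda(T+2\varepsilon)$, because $L/\beta\le\varepsilon$. Since $e^\lambda\le1+\frac87\lambda\le\frac87$ and $\lambda\theta\le\varepsilon$, we conclude that

$$V(\hat x)\le\theta+\tfrac87\cdot45003\,\varepsilon\le\theta+52000\,\varepsilon.\qquad∎$$

**4.3** We next let the data determine $m$. Put $N:=d+L$ and suppose that $n\ge100N$. For $0\le k\le n$, let $m(k)$ be the largest power of two not exceeding $\frac n8\sqrt{N/(k+N)}$. This last number is at least $1$. The function $m(\cdot)$ is nonincreasing, and

$$\frac{N}{m(k)}\le\frac{16\sqrt{N(k+N)}}{n},\qquad\frac{k\,m(k)}{n^2}\le\frac{\sqrt{Nk}}{8n}. \tag{20}$$

**Algorithm C\*** is Algorithm C with the following specifications.

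(a) *Each sampled constraint is replaced, independently with probability $3/4$, by a dummy constraint. No point violates the dummy, and it is ignored both by $R$ and in deciding admissibility.*

(b) *The set $F$ has the largest possible cardinality, with ties broken in a fixed order.*

(c) *The parameter $m$ equals $m(n-|F|)$.*

The only purpose of (a) is to keep the proportion of discarded constraints below $1/2$. If $n<100N$, the algorithm returns $R(\emptyset)$.

**Theorem.** *Let $R$ be a rule of order $d$. Let $\alpha_*$ be the infimum of $\mu(\Omega\setminus\Omega_0)$ over the measurable sets $\Omega_0$ all of whose finite tuples are admissible. With probability at least $1-9\delta$, the output of Algorithm C\* satisfies*

$$V(\hat x)\le\alpha_*+C\rho_n(\alpha_*,d).$$

**Proof.** If $n<100N$, the bound is trivial for $C\ge100$. Assume that $n\ge100N$. Fix $\Omega_0$ as in the statement and put $a=\mu(\Omega\setminus\Omega_0)$. The algorithm does not depend on $\Omega_0$, so it suffices to prove the bound with $a$ in place of $\alpha_*$ and then let $a$ decrease to $\alpha_*$.

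Specification (a) amounts to adjoining to $\Omega$ and $\Omega_0$ an atom of mass $3/4$. This preserves $(R1)$–$(R3)$ and divides both $V$ and $a$ by $4$. At the cost of a factor $4$ in $C$, we may therefore omit (a) and assume that $a\le1/4$.

Put $\hat k=n-|F|$ and

$$k:=\big\lfloor na+\sqrt{2naL}+L\big\rfloor\le n/2. \tag{21}$$

By (b), $\hat k$ is at most the number of sample entries outside $\Omega_0$. Bernstein's inequality gives $\hat k\le k$ with probability at least $1-\delta$. In that case $m(\hat k)=2^im(k)$ for some integer $i\ge0$.

For each $i$ which can occur, let $k_i$ be the largest integer in $[0,k]$ with $m(k_i)=2^im(k)$. On the event $\{\hat k\le k,\ m(\hat k)=m(k_i)\}$ we have $\hat k\le k_i$, and the algorithm acts as Algorithm C with the fixed parameter $m(k_i)$. Apply Theorem 4.2 with $k_i$, $m(k_i)$ and $2^{-i}\delta$. Since $N+i\ln2\le2^iN$, (20) gives

$$\frac{N+i\ln2}{m(k_i)}+\frac{k_i\,m(k_i)}{n^2}\le\frac{17\sqrt{N(k+N)}}{n}.$$

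The exceptional probabilities from these applications sum to at most $8\delta$. Hence, with probability at least $1-9\delta$,

$$V(\hat x)\le\frac kn+C\,\frac{\sqrt{N(k+N)}}{n}.$$

By (21), $k/n\le a+2\rho_n(a,d)$ and $k+N\le2na+3N$. The assertion follows. ∎

**4.4** For the rules of Section 2 and any $z\in W$, all finite tuples from the set $\{\omega:z\in Q_\omega\}$ are admissible. Thus $\alpha_*\le\alpha$, where $\alpha$ is given by (2), and we obtain the result announced in Section 1.3.

**Corollary.** *Let an SCFP be given, consistent or not.*

(i) *If $B=\mathbb{R}^d$, then Algorithm C\* with the rule of Section 2.3 returns $\hat x\in W$ such that, with probability at least $1-9\delta$,*

$$V_0(\hat x)\le\alpha+C\rho_n(\alpha,d).$$

(ii) *If $f:B\to\mathbb{R}$ is a Bregman function, $W=W_r$ and $\gamma>0$, then Algorithm C\* with the rule of Section 2.4 returns $\hat x\in W_r$ such that, with probability at least $1-9\delta$,*

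$$V_{2\gamma}(\hat x)\le\alpha+C\rho_n\big(\alpha,\max\{1,r/\nu(\gamma)\}\big).$$

Running the algorithm with $\delta/9$ in place of $\delta$ gives confidence $1-\delta$ and changes only $C$.

**4.5** Letting the tolerance tend to zero gives a convergence statement of the kind proved for Algorithm A in [10, Theorem 4.3(i)], without the assumption of consistency. Since $\nu$ is positive, we can choose $\gamma_n\to0$ with $n\nu(\gamma_n)\to\infty$. For $n\ge2$, let $\hat x^n$ be the point in Corollary 4.4(ii) obtained with $\gamma=\gamma_n$ and $\delta=n^{-2}$.

**Corollary.** *The sequence $\{\hat x^n\}$ has weak accumulation points. Almost surely, all of them minimize $V_0$ over $W_r$.*

**Proof.** The sequence lies in the weakly compact set $W_r$. By Corollary 4.4 and the Borel–Cantelli lemma, $\limsup_n V_{2\gamma_n}(\hat x^n)\le\alpha$ almost surely. Let a subsequence converge weakly to $x^*$. If $x^*\notin Q_\omega$, the weak lower semicontinuity of the distance shows that eventually $\operatorname{dist}(\hat x^n,Q_\omega)>2\gamma_n$ along this subsequence. Fatou's lemma gives $V_0(x^*)\le\alpha$. ∎

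## 5 Lower bounds

**5.1** By a *method* we mean any map, possibly randomized, which assigns a point of $B$ to $n$ sampled sets. The following argument adapts the classical lower bounds for classification (see [17, Chapter 14]).

**Theorem.** *Let $t>\tau\ge0$. Suppose that there are $w,e_1,\dots,e_d\in B$ and functionals $\xi_1,\dots,\xi_d$ of norm one, biorthogonal to the $e_i$, such that*

$$z_\sigma:=w+t\sum_i\sigma_ie_i\in W\qquad\text{for all }\sigma\in\{-1,1\}^d.$$

*Let $0\le\alpha\le1/4$, $0<\delta\le1/16$ and $n\ge2(d+L)$. For every method there is an SCFP with $\min_WV_0=\alpha$ on which, with probability at least $\delta$, the output $x$ satisfies*

$$V_\tau(x)\ge\alpha+\rho_n(\alpha,d)/200.$$

**Proof.** Let $H_i^{\pm}=\{x:\pm\langle\xi_i,x-w\rangle\ge t\}$. No point is within distance $\tau$ of both $H_i^+$ and $H_i^-$. Define $h>0$ and $\kappa$ by

$$h^2=\max\Big\{\frac d{4n},\frac L{8n}\Big\},\qquad\kappa=2h\sqrt\alpha+h^2.$$

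Then $(d+L)/(12n)\le h^2\le1/8$. Hence $\kappa<1/2$ and $\kappa/16\ge\rho_n(\alpha,d)/200$.

Let $\mu_\sigma$ give mass $(\alpha+\kappa)/d$ to each $H_i^{\sigma_i}$, mass $\alpha/d$ to each $H_i^{-\sigma_i}$, and the remaining mass to the set $B$. For $x\in B$, put $\hat\sigma_i=1$ if $\operatorname{dist}(x,H_i^+)\le\tau$, and $\hat\sigma_i=-1$ otherwise. Let $\zeta$ be the proportion of indices with $\hat\sigma_i\ne\sigma_i$. Then

$$V_\tau(x)\ge\alpha+\kappa\zeta,\qquad V_0(z_\sigma)=\alpha.$$

In particular, $\min_WV_0=\alpha$. It remains to find $\sigma$ for which the output has $\zeta\ge1/16$ with probability at least $\delta$.

If $\sigma$ and $\sigma'$ differ in $j$ places, the Hellinger affinity of $\mu_\sigma$ and $\mu_{\sigma'}$ is $1-jh^2/d$. By Le Cam's inequality [26, Lemma 2.3], the two error probabilities of any test between their $n$-th powers sum to at least $\frac12(1-jh^2/d)^{2n}$.

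Suppose that $h^2=d/(4n)$. For $j=1$ this bound is at least $1/4$. Averaging over the coordinates and over $\sigma$, we find $\sigma$ for which $\zeta$ has mean at least $1/8$. Then $\zeta\ge1/16$ with probability at least $1/15$.

Suppose that $h^2=L/(8n)$. For $\sigma'=-\sigma$ the bound is at least $\frac12e^{-4nh^2}=\sqrt\delta/2$. Under one of these two measures, therefore, $\zeta\ge1/2$ with probability at least $\sqrt\delta/4\ge\delta$. ∎

**5.2** We compare this with Corollary 4.4 in the range of parameters of Theorem 5.1. The use of $2n$ samples instead of $n$ affects only the constants.

If $B=\mathbb{R}^d$, $\tau=0$ and $W$ has nonempty interior, the hypothesis of Theorem 5.1 holds for small $t$. Thus *Corollary 4.4(i) is optimal up to an absolute factor.* If $B$ has infinite dimension and $W$ has nonempty interior, the hypothesis holds with $\tau=0$ for every $d$. Taking $d=\lfloor n/4\rfloor$ shows that no error bound which tends to zero uniformly over all SCFPs is possible without a tolerance.

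Now let $B=\ell^p$ or $B=\mathcal{L}^p([0,1])$, where $1<p<\infty$, and put $q=\max\{p,2\}$. Take $f(x)=\|x\|^q$, $x^0=0$ and $r=1$, so that $W_r$ is the unit ball. The uniform convexity inequalities for these spaces (see [7]) give $\nu(\gamma)\ge c_p\gamma^q$ with $c_p>0$.

For every $d$ there is a biorthogonal system with $\|\xi_i\|=1$ and $\|\sum_i\sigma_ie_i\|\le d^{1/q}$ for all signs. For $p\ge2$, use disjointly supported unit vectors. For $p<2$, use the first $d$ Rademacher functions, whose span also embeds isometrically in $\ell^p$. For $\gamma\le1/3$, Theorem 5.1 therefore applies with $w=0$, $\tau=2\gamma$, $t=3\gamma$ and $d=\lfloor(3\gamma)^{-q}\rfloor$. Consequently, *up to factors depending only on $p$, the best possible bound on $V_{2\gamma}(x)-\alpha$ is*

$$\sqrt{\frac{\alpha\,(\gamma^{-q}+\ln(1/\delta))}{n}}+\frac{\gamma^{-q}+\ln(1/\delta)}{n},$$

*and Algorithm C\* attains it by means of Bregman projections.*

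## 6 Comments and Applications

**6.1** Let $W\subset\mathbb{R}^d$ be compact and convex, and let $c:\mathbb{R}^d\to\mathbb{R}$ be convex. Consider the *chance-constrained program*

$$c^*(\alpha)=\min\{c(x):x\in W,\ V_0(x)\le\alpha\}, \tag{22}$$

where $\alpha$ is now a prescribed risk level. By Fatou's lemma $V_0$ is lower semicontinuous, so the minimum is attained whenever the program is feasible. For a retained set $F$, let $c_F$ be the minimum of $c$ over $W\cap\bigcap_{i\in F}Q_{\omega_i}$.

**Corollary.** *Let $n\ge100N$, where $N=d+L$, and let $k\le n/2$. Run Algorithm C with $m=m(k)$ and the rule of Section 2.3.*

(i) *For every discarding procedure, $\hat x\in W$ and $c(\hat x)\le c_F$. The probability that $|F|\ge n-k$ and*

$$V_0(\hat x)>\frac kn+C\,\frac{\sqrt{kN}+N}{n}$$

*is at most $4\delta$.*

(ii) *Suppose that $\alpha\le1/4$ and that* (22) *is feasible. Define $k$ by* (21) *with $a=\alpha$. Choose $F$ to minimize $c_F$ among the admissible choices with $|F|\ge n-k$, and take $F=\emptyset$ if there are none. Then, with probability at least $1-5\delta$,*

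$$c(\hat x)\le c^*(\alpha)\qquad\text{and}\qquad V_0(\hat x)\le\alpha+C\rho_n(\alpha,d).$$

**Proof.** The output minimizes $c$ over $W$ subject to some of the retained constraints, so $c(\hat x)\le c_F$. The rest of (i) follows from Theorem 4.2 and (20). By Bernstein's inequality, a fixed solution of (22) violates at most $k$ sampled constraints with probability at least $1-\delta$. In that case $|F|\ge n-k$ and $c_F\le c^*(\alpha)$, and (ii) follows from (i). ∎

Thus a number of samples of order

$$\frac{(\alpha+\kappa)\,(d+\ln(1/\delta))}{\kappa^2}$$

suffices to reach the cost $c^*(\alpha)$ at risk $\alpha+\kappa$. When $W$ has nonempty interior and $\kappa,\delta$ are small, Theorem 5.1 shows that this order is necessary even for $c\equiv0$.

For comparison, under the assumptions of [14], the probability that the solution of the retained program has $V_0>v$ is at most

$$\binom{k+d-1}{k}\sum_{i=0}^{k+d-1}\binom ni v^i(1-v)^{n-i}.$$

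The first binomial coefficient is the source of the logarithm mentioned in Section 1.2. Our estimate concerns $\hat x$, a point of no greater cost. It makes no assertion about the violation probability of the retained program's own solution.

**6.2** Theorem 4.3 also applies to classification. Let $\Omega=(\mathbb{R}^d\setminus\{0\})\times\{-1,1\}$ and

$$Q_{(u,y)}=\{x\in\mathbb{R}^d:y\langle u,x\rangle\ge1\}.$$

Use the rule of Section 2.3 with $W=\mathbb{R}^d$ and $c\equiv0$. The classification error $\mu(\{y\langle u,x\rangle\le0\})$ of $x$ is at most $V_0(x)$. Finitely many pairs which are classified correctly by some $z$ form an admissible tuple, since $z$ can be rescaled. Hence Algorithm C\* returns a *linear* classifier whose error is at most $\alpha+C\rho_n(\alpha,d)$ with probability at least $1-9\delta$, where $\alpha$ is the infimum of the errors of linear classifiers. For separable data, this order was established in [8].

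Similarly, the one-inclusion rule of [19] satisfies $(R3)$ for a class of VC dimension $d\ge1$, and also for a partial concept class of that dimension (see [2]). Subject to measurability, which is automatic on countable domains, Theorem 4.3 gives the rate (3) in both cases. In the second case it removes the logarithmic factors from the agnostic bound in [2].

**6.3** After the discarding step, Algorithm C solves $n$ convex problems, each involving fewer than $m$ sampled sets, and makes $n^2$ violation tests. The optimal discarding required in Theorem 4.3 and Corollary 6.1(ii) is NP-hard already for linear inequalities when the dimension is part of the input (see [3]). Theorem 4.2 and Corollary 6.1(i) remain valid for any heuristic used in its place. The constants have not been optimized, and they are too large for our estimates to improve numerically on [14] at practical sample sizes. We do not know whether the order $r/\nu(\gamma)$, minimized over the available Bregman functions, is optimal in Banach spaces other than those of Section 5.2.
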